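# Noise Shortens the Horizon: Minimax Primal-Dual Policy Optimization for Constrained Convex MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, Yang, Wang and Wang (2023) proved that a constrained convex Markov decision process (MDP) with Kernelized Nonlinear Regulator (KNR) dynamics can be learned with regret $\tilde O(\Gamma B\sqrt{HT}+BHd\sqrt T)$ and constraint violation $\tilde O(BHd\sqrt T)$. Here $T$ is the number of episodes, $H$ the horizon, $d$ the dimension, $B$ a feature bound, and $\Gamma$ a multiplier bound obtained from Slater's condition. We determine the optimal rate in their model. With the same planning oracle and without Slater's condition, both quantities are $\tilde O(Bd\sqrt{\tau T}+Bd\sqrt H)$, where $\tau\le H$ is bounded by an explicit function of the noise level alone. For a fixed noise level, this removes $\Gamma$ and the entire factor $H$ from the leading term. A lower bound matches the leading term up to logarithms at every noise level. For finite action sets and a fixed noise level, the same leading term is attained in polynomial time without a planning oracle.

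## 1 Introduction

In a constrained convex MDP, the objective and the constraint are convex functions of the expected features of a trajectory. The model includes multi-objective control and apprenticeship learning. Li et al. (2023) gave a $\sqrt T$ guarantee for it in continuous state spaces. Three obstacles stand in the way of sharpening their main theorem, which concerns the KNR.

1. Their simulation lemma charges the full range of the return at every step. This costs a factor $H$.
2. Their dual update costs $\Gamma B\sqrt{HT}$, however accurate the model is.
3. Their primal update needs optimistic planning, which is NP-hard in general.

This leads to the question:

*How much do the horizon and the constraint really cost in a convex KNR problem?*

For a fixed noise level $\sigma$, we show that neither affects the leading term beyond logarithms.

- For the first obstacle, we use the fact that the normalization of Li et al. already forces every Markov policy to mix. A transport inequality then compares whole trajectories at a cost governed by an effective horizon $\tau$. For example, $\tau\le4$ when $\sigma\ge1$.
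- For the second, we replace the Lagrangian by an approachability loop that runs in simulation between episodes.
- For the third, we express optimism as a bonus for stopping in a single fitted model.

The table omits logarithms. The constants in its first row may depend on $\sigma$.

| | Regret | Violation | Slater needed | Planning oracle |
|---|---|---|---|---|
| Li et al. (2023) | $\Gamma B\sqrt{HT}+BHd\sqrt T$ | $BHd\sqrt T$ | yes | yes |
| Theorem 8 | $Bd\sqrt{\tau T}+Bd\sqrt H$ | same | no | yes |
| Theorem 10 (finite actions) | $Bd\sqrt{\tau T}+Bd^2\sqrt H$ | same | no | no |
| Theorem 9 (lower bound) | $B\min\{d\sqrt{\tau T},\,T\sqrt H/(1+\sigma)\}$ | same | | |

The first row improves on the trivial bound $2BT\sqrt H$ only when $T\gtrsim d^2H$. In that whole range, our additive terms are absorbed by the leading term up to logarithms.

### 1.1 Related Works

**Convex and constrained MDPs.** The model, the use of linear costs as planning queries, and the form of the confidence set follow Li et al. (2023). Optimism without Slater's condition appears in Agrawal and Devanur (2014) for bandits and in Brantley et al. (2020) for tabular MDPs. Our dual loop adapts the approachability argument of Blackwell (1956) and its response-based form (Bernstein and Shimkin, 2015). Miryoosefi et al. (2019) applied approachability to convex constraints in MDPs. Recent work treats linear constraints in linear MDPs (Yu et al., 2026) and low-rank MDPs (Liu et al., 2026).

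**Online nonlinear control.** Kakade et al. (2020) obtain $\tilde O(dH^{3/2}\sqrt T)$ regret for the KNR with stage costs in $[0,1]$, and we use their regression analysis. Under the present normalization, Corollary 13 gives $\tilde O(d\sqrt{\tau HT}+dH)$. Wang et al. (2024) bound the regret for one scalar reward through the variance of the return, which is the closest precedent for paying for fluctuations instead of the range. Their horizon-free rates normalize that range to one, whereas here it is of order $B\sqrt H$. Ortner (2020) gives mixing-time regret bounds for tabular MDPs. Lemma 5 is a standard type of Markov chain inequality (Marton, 1996; Paulin, 2015).

**Planning with noise.** Song and Sun (2021) and Wang and Li (2023) replace optimistic planning in the KNR by an ordinary planning oracle. For planning in known noisy models, see Rust (1997), Ren et al. (2023) and arXiv:2612.32437. Our planner is Rust's random grid with truncated weights, and we claim no novelty for it.

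### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. All maps and selections are taken to be measurable.

## 2 Background

### 2.1 MDP Setting

The state space is $\mathbb R^d$, the action space is $\mathcal A$, and $s_1$ is fixed. For $h\in[H]$, the agent takes an action $a_h$ and observes
$$s_{h+1}=W^*\phi(s_h,a_h)+\xi_h,\qquad \xi_h\sim\mathcal N(0,\sigma^2I),$$
with independent noise. The map $\phi:\mathbb R^d\times\mathcal A\to\mathbb R^d$ and the level $\sigma>0$ are known, and $W^*$ is unknown. Markov policies may be randomized and may depend on $h$. A *mixed policy* draws a Markov policy at the start of the episode.

### 2.2 Constrained Convex MDP

For known features $\psi_h$ with values in $\mathbb R^m$, let $Z=(\psi_h(s_h,a_h))_{h\in[H]}$ and $\Psi^\pi=\mathbb E_\pi Z$. Given known functions $f,g:\mathbb R^{mH}\to\mathbb R$, the goal is to solve, over mixed policies,
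$$\min_\pi f(\Psi^\pi)\quad\text{s.t.}\quad g(\Psi^\pi)\le0.\tag{1}$$
Several constraints are covered by taking their maximum.

**Assumption 1.** We have $\|\phi\|\le1$, $\|W^*\|\le1$ and $\|\psi_h\|\le B$. The functions $f$ and $g$ are convex and $1$-Lipschitz. Problem (1) has an optimal solution, with embedding $\Psi^*$.

These are the KNR assumptions of Li et al., without Slater's condition. Put $R=B\sqrt H$, so that $\|Z\|\le R$.

If $\pi^t$ is played in episode $t$ and $\bar\Psi=T^{-1}\sum_t\Psi^{\pi^t}$, their performance measures are
$$\operatorname{Regret}(T)=T\big(f(\bar\Psi)-f(\Psi^*)\big),\qquad \operatorname{Violation}(T)=Tg(\bar\Psi).$$
We bound a quantity that allows no cancellation between episodes:
$$\operatorname{Loss}(T)=\sum_{t=1}^T\ell_t,\qquad \ell_t=\max\big\{f(\Psi^{\pi^t})-f(\Psi^*),\ g(\Psi^{\pi^t}),\ 0\big\}.$$
By Jensen's inequality, the regret and the violation are both at most $\operatorname{Loss}(T)$.

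### 2.3 The Effective Horizon

A *drift* is a map $\mu:\mathbb R^d\times\mathcal A\to\mathbb R^d$ with $\|\mu\|\le1$. It defines the transition law $\mathcal N(\mu(s,a),\sigma^2I)$. We write $P_{\pi,\mu}$, $\mathbb E_{\pi,\mu}$ and $\Psi^\pi_\mu$ for the resulting trajectory law, expectation and embedding. The true drift is $\mu^*=W^*\phi$.

**Definition 2 (Effective Horizon).** Let $\kappa=2\bar\Phi(1/\sigma)$ and $\tau=\min\{H,\lceil1/\kappa\rceil\}$.

For $\|v\|,\|v'\|\le1$, the total variation distance satisfies
$$\operatorname{TV}\big(\mathcal N(v,\sigma^2I),\mathcal N(v',\sigma^2I)\big)=2\Phi\big(\|v-v'\|/(2\sigma)\big)-1\le1-\kappa.\tag{2}$$
As $\sigma\to0$, we have $1/\kappa\sim\sqrt{\pi/2}\,\sigma^{-1}e^{1/(2\sigma^2)}$. Thus $\tau$ reaches $H$ near $\sigma=(2\log H)^{-1/2}$.

## 3 Main Algorithm

Fix $\delta\in(0,1)$ and set
$$D=d\log\Big(e+\frac{TH}{d\sigma^2}\Big)+\log\frac3\delta,\qquad \beta=36D,\qquad \epsilon=BD\sqrt{\tau/T}.$$
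With $\phi_h^i=\phi(s_h^i,a_h^i)$, define
$$\Lambda^t=\sigma^2I+\sum_{i<t}\sum_{h=1}^H\phi_h^i(\phi_h^i)^\top,\qquad \widehat W^t=\sum_{i<t}\sum_{h=1}^Hs_{h+1}^i(\phi_h^i)^\top(\Lambda^t)^{-1},$$
and let $x_t(s,a)=\phi(s,a)^\top(\Lambda^t)^{-1}\phi(s,a)$.

### 3.1 Reformulation: Approachability

Solving (1) means reaching the convex set $\{y:f(y)\le f(\Psi^*),\ g(y)\le0\}$. This set is unknown. However, given any half-space that contains $\Psi^*$, minimizing $f$ over that half-space subject to $g\le0$ produces a point of the set. Optimism supplies such half-spaces.

**Algorithm 1 (Primal-dual policy optimization).** In each episode $t$, set $\theta_1=0$ and repeat the following for $j=1,2,\dots$

1. Let $u_j=\theta_j/\|\theta_j\|$, or any unit vector if $\theta_j=0$. Call Algorithm 2 or 3 on $u_j$ to obtain a Markov policy $\pi_j$ and a vector $z_j$.
2. In $Y_j=\{y:\|y\|\le R,\ u_j\cdot y\ge u_j\cdot z_j\}$, find $y_j$ with
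$$g(y_j)\le\epsilon,\qquad f(y_j)\le\epsilon+\inf\{f(y):y\in Y_j,\ g(y)\le0\}.\tag{3}$$
3. Set $\theta_{j+1}=\theta_j+z_j-y_j$. If $\|\theta_{j+1}\|\le j\epsilon$, set $J=j$ and stop.

Then play the uniform mixture $\pi^t$ of $\pi_1,\dots,\pi_J$. If a step finds no solution, play an arbitrary Markov policy.

### 3.2 Solution: Primal-Dual Method

**Dual update.** Write $\bar z=J^{-1}\sum_jz_j$.

**Lemma 3 (Dual Update).** Suppose that every call satisfies $\|z_j\|\le R'$ and
$$u_j\cdot z_j\le u_j\cdot\Psi^*.\tag{4}$$
Then $J\le\lceil(R+R')^2/\epsilon^2\rceil$, $f(\bar z)\le f(\Psi^*)+2\epsilon$ and $g(\bar z)\le2\epsilon$.

*Proof.* By (4), $\Psi^*\in Y_j$. Hence $y_j$ exists and $f(y_j)\le f(\Psi^*)+\epsilon$. Since $y_j\in Y_j$, we have $\theta_j\cdot(z_j-y_j)\le0$. Therefore $\|\theta_{j+1}\|^2\le j(R+R')^2$, which bounds $J$. The average $\bar y$ of the $y_j$ satisfies $\|\bar z-\bar y\|=\|\theta_{J+1}\|/J\le\epsilon$. Convexity and the Lipschitz property give the remaining claims. ∎

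**Primal update with an oracle.** Let
$$\mathcal C^t=\big\{W:\|W\|\le1,\ \|(W-\widehat W^t)(\Lambda^t)^{1/2}\|^2\le\sigma^2\beta\big\}.$$

**Algorithm 2.** Given $u$, minimize $u\cdot\Psi^\pi_{W\phi}$ over Markov policies $\pi$ and $W\in\mathcal C^t$. Return $\pi$ and $z=\Psi^\pi_{W\phi}$.

**Assumption 4 (Optimistic Planning).** An oracle carries out Algorithm 2.

This is the computation assumed by Li et al. They use it once per episode, and we use it at most $\lceil4HT/(D^2\tau)\rceil$ times per episode.

**Primal update without an oracle.** Let $\hat\mu$ be the projection of $\widehat W^t\phi$ onto the unit ball. In the *stopped model*, the process survives the pair $(s,a)$ with probability $q(s,a)=e^{-\beta x_t(s,a)}$ and then moves with drift $\hat\mu$. Put
$$S_h=\prod_{i<h}q(s_i,a_i),\qquad \tilde\Psi^\pi=\big(\mathbb E_{\pi,\hat\mu}[S_h\psi_h(s_h,a_h)]\big)_{h\in[H]},\qquad k(\pi)=\mathbb E_{\pi,\hat\mu}[1-S_{H+1}].$$
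Thus $k(\pi)$ is the stopping probability. The bonus for stopping is $b=4B^2\tau/\epsilon+5R$.

**Algorithm 3.** Given $u$, return a Markov policy $\pi$ that minimizes $u\cdot\tilde\Psi^\pi-bk(\pi)$ up to error $\epsilon$. Also return a vector $z$ within distance $\epsilon$ of $\tilde\Psi^\pi-(bk(\pi)+3\epsilon)u$.

When Algorithm 3 is used, we replace the mixture in Algorithm 1 by a single Markov policy $\pi^t$ satisfying
$$\Big\|\tilde\Psi^{\pi^t}-\frac1J\sum_j\tilde\Psi^{\pi_j}\Big\|+b\,\Big|k(\pi^t)-\frac1J\sum_jk(\pi_j)\Big|\le\epsilon.\tag{5}$$
Appendix C implements these steps.

## 4 Theoretical Results

Whenever (4) holds throughout episode $t$, Lemma 3 gives
$$\ell_t\le2\epsilon+\|\bar z-\Psi^{\pi^t}\|.\tag{6}$$
The next three lemmas control the last term. They are proved in Appendix A.

**Lemma 5 (Transport).** For every Markov policy $\pi$, drift $\mu$ and trajectory law $Q$,
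$$\|\mathbb E_QZ-\Psi^\pi_\mu\|\le4B\sqrt{\tau\operatorname{KL}(Q\,\|\,P_{\pi,\mu})}.$$

The law $Q$ need not be Markov. This lets us switch models once the accumulated uncertainty becomes large, so that $H$ appears only in a second-order term.

**Lemma 6 (Simulation).** Let $\pi$ be a Markov policy. Let $\mu,\mu'$ be drifts with $\|\mu-\mu'\|^2\le2\sigma^2c\,\zeta$ pointwise, for a constant $c>0$ and a function $\zeta\ge0$. Put $F=\min\{1,\sum_{h=1}^H\zeta(s_h,a_h)\}$ and $p=\mathbb E_{\pi,\mu}F$. Then
$$\|\Psi^\pi_\mu-\Psi^\pi_{\mu'}\|\le4B\sqrt{\tau cp}+2Rp,\qquad \mathbb E_{\pi,\mu'}F\le2(1+c)p.$$

Under the true dynamics, define $p_t(\pi)=\mathbb E_\pi\min\{1,\sum_hx_t(s_h,a_h)\}$ and $p_t=p_t(\pi^t)$.

**Lemma 7 (Confidence and Potential).** With probability at least $1-2\delta/3$, we have $W^*\in\mathcal C^t$ for all $t\in[T]$, and $\sum_tp_t\le3D$.

### 4.1 Analysis with the Planning Oracle

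**Theorem 8.** Under Assumptions 1 and 4, Algorithms 1 and 2 satisfy, with probability at least $1-\delta$,
$$\max\{\operatorname{Regret}(T),\operatorname{Violation}(T)\}\le\operatorname{Loss}(T)\le61\,BD\sqrt{\tau T}+6\,BD\sqrt H.$$

### 4.2 Proof of Theorem 8

Work on the event of Lemma 7. Since $W^*\in\mathcal C^t$ and $\Psi^*$ is an average of Markov embeddings,
$$u_j\cdot z_j\le\inf_{\pi\text{ Markov}}u_j\cdot\Psi^\pi\le u_j\cdot\Psi^*.$$
So (4) and (6) hold.

Every $W\in\mathcal C^t$ satisfies $\|(W-W^*)\phi\|^2\le4\sigma^2\beta x_t$. Let $W_j$ be the model chosen in call $j$. Lemma 6 with $\mu=\mu^*$, $\mu'=W_j\phi$, $\zeta=x_t$ and $c=2\beta$ gives
$$\|z_j-\Psi^{\pi_j}\|\le4B\sqrt{2\tau\beta\,p_t(\pi_j)}+2R\,p_t(\pi_j).$$
We average over $j$, using concavity and $p_t=J^{-1}\sum_jp_t(\pi_j)$. This yields
$$\ell_t\le2\epsilon+4B\sqrt{2\tau\beta p_t}+2Rp_t.\tag{7}$$
By Cauchy–Schwarz and $\sum_tp_t\le3D$, the sum over $t$ is at most $(2+4\sqrt{216})BD\sqrt{\tau T}+6RD$. ∎

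### 4.3 Analysis of the Minimax Rate

**Theorem 9.** Let $d,H\ge2$, $T\ge1$ and $\sigma,B>0$, and put
$$\mathcal L=\frac B{3000}\min\Big\{d\sqrt{\tau T},\ \frac{T\sqrt H}{1+\sigma}\Big\}.$$
For every learner, there are instances satisfying Assumption 1 and Slater's condition, with affine $f,g$ and $2^{d-1}$ actions, such that:

- (a) on one instance, $\mathbb E\operatorname{Regret}(T)\ge\mathcal L$;
- (b) on one instance, $\mathbb E\operatorname{Violation}(T)\ge\mathcal L/2$;
- (c) if the learner fixes a mixed policy before each episode, then on one instance $\mathbb E\operatorname{Regret}(T)\ge\kappa B\sqrt H/(250(1+\sigma))$.

*Proof.* See Appendix B. ∎

Take $\delta=1/(TH)$ in Theorem 8 and note that $\ell_t\le2R$ always holds. The minimax value of the larger of expected regret and expected violation is therefore
$$\tilde\Theta\big(Bd\sqrt{\tau T}\big)\qquad\text{for all }\ T\ge\max\{H/\tau,\ (1+\sigma)^2d^2\tau/H\}.$$
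The hidden factors are absolute constants and logarithms of $T$, $H$ and $1/\sigma$. For fixed $\sigma$, part (c) shows that an additive term of order $B\sqrt H$ is also necessary in the protocol of Li et al.

### 4.4 Analysis without the Planning Oracle

We count at unit cost each real-number operation, each Gaussian or uniform sample, and each evaluation of $\phi$, $\psi_h$, $f$, $g$ or a subgradient.

**Theorem 10.** Suppose that Assumption 1 holds and $\mathcal A$ is finite. Algorithms 1 and 3 play one Markov policy per episode and satisfy, with probability at least $1-\delta$,
$$\operatorname{Loss}(T)\le C\big(BD\sqrt{\tau T}+BD^2\sqrt H\big),$$
where $C$ is an absolute constant. The running time is polynomial in $d,m,H,T,|\mathcal A|,e^{1/\sigma^2}$ and $\log(1/\delta)$.

The proof rests on two lemmas.

**Lemma 11 (Stopping Bonus).** If $W^*\in\mathcal C^t$, then every Markov policy $\pi$ satisfies
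$$\|\tilde\Psi^\pi-\Psi^\pi\|\le\epsilon+bk(\pi),\qquad k(\pi)\le3\beta p_t(\pi).$$

*Proof.* Projection is nonexpansive, so $\|\hat\mu-\mu^*\|^2\le\sigma^2\beta x_t$. We use Lemma 6 with $\zeta=\beta x_t$ and $c=1/2$. For $v\ge0$ we have $\frac12\min\{1,v\}\le1-e^{-v}\le\min\{1,v\}$. Hence $k(\pi)\le\mathbb E_{\pi,\hat\mu}F\le2k(\pi)$.

Taking $\mu=\hat\mu$ and $\mu'=\mu^*$ gives
$$\|\Psi^\pi_{\hat\mu}-\Psi^\pi\|\le4B\sqrt{\tau k(\pi)}+4Rk(\pi).$$
Also $\|\tilde\Psi^\pi-\Psi^\pi_{\hat\mu}\|\le Rk(\pi)$, because $1-S_h\le1-S_{H+1}$. The first claim follows from $4B\sqrt{\tau k}\le\epsilon+4B^2\tau k/\epsilon$.

Taking $\mu=\mu^*$ and $\mu'=\hat\mu$ gives $k(\pi)\le3\,\mathbb E_{\pi,\mu^*}F\le3\beta p_t(\pi)$. ∎

**Lemma 12 (Implementation).** Algorithm 3, step (3) and the policy in (5) can be implemented within the time stated in Theorem 10, with total failure probability at most $\delta/3$.

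*Proof.* See Appendix C. ∎

*Proof of Theorem 10.* Work on the events of Lemmas 7 and 12. By Lemma 11, every output of Algorithm 3 satisfies
$$u\cdot z\le u\cdot\tilde\Psi^\pi-bk(\pi)-2\epsilon\le\inf_{\pi'\text{ Markov}}\big\{u\cdot\tilde\Psi^{\pi'}-bk(\pi')-\epsilon\big\}\le u\cdot\Psi^*.$$
So (6) holds. Since $\|z_j-\tilde\Psi^{\pi_j}\|\le bk(\pi_j)+4\epsilon$, condition (5) gives $\|\bar z-\tilde\Psi^{\pi^t}\|\le bk(\pi^t)+5\epsilon$. Applying Lemma 11 to $\pi^t$,
$$\ell_t\le8\epsilon+2bk(\pi^t)\le8\epsilon+6b\beta p_t.$$
The sum over $t$ is at most $8\epsilon T+648bD^2$. Substituting $b=4B\sqrt{\tau T}/D+5R$ completes the proof. ∎

### 4.5 Applications to Concrete Examples

**Corollary 13.** In the setting of Theorem 8, each of the following holds with probability at least $1-\delta$.

- (a) *Multi-objective MDP.* Suppose there are $I$ known stage costs in $[0,1]$, and the objective and constraint are convex $1$-Lipschitz functions of their expected totals. Then the regret and the violation are $O(D\sqrt{I\tau HT}+DH\sqrt I)$.
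- (b) *Feasibility learning.* If a closed convex set $\mathcal W$ contains some $\Psi^\pi$, then $\sum_t\operatorname{dist}(\Psi^{\pi^t},\mathcal W)^2=O(B^2D(\tau D+H))$.

*Proof.* For (a), let $\psi_h$ be the cost vector, so that $B=\sqrt I$. The map $\Psi\mapsto\sum_h\Psi_h$ is $\sqrt H$-Lipschitz. Divide the objective and the constraint by $\sqrt H$ and apply Theorem 8. For (b), take $f=\operatorname{dist}(\cdot,\mathcal W)$ and $g=0$. Square (7) and sum over $t$, using $p_t^2\le p_t$. ∎

For fixed $\sigma$, part (a) replaces the factor $H^{3/2}$ in the corresponding corollary of Li et al. by $H^{1/2}$.

## 5 Conclusion

The leading cost of learning a constrained convex KNR is $Bd\sqrt{\tau T}$ up to logarithms, with or without Slater's condition. Relative to Li et al. (2023), the gain is a factor $H$ for fixed noise and at least $\sqrt H$ for all noise levels. We have not determined whether the factors of $d$ in the additive terms are necessary. The lower bound uses exponentially many actions, so it does not settle the dependence on $d$ for small action sets. Their separate theorem on low-rank MDPs is not addressed here.

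## Appendix A. Proofs of Lemmas 5–7

We use the Donsker–Varadhan inequality: for bounded $X$,
$$\mathbb E_QX\le\operatorname{KL}(Q\|P)+\log\mathbb E_Pe^X.\tag{8}$$

**Proof of Lemma 5.** Write $P=P_{\pi,\mu}$ and fix a unit vector $u=(u_h)_{h\in[H]}$. Split $[H]$ into consecutive blocks of length $\tau$, the last possibly shorter. Let $r_i$ be the norm of $u$ restricted to block $i$, so that $\sum_ir_i^2=1$. Let $U_i$ be the sum of $u_h\cdot\psi_h(s_h,a_h)$ over that block. By Cauchy–Schwarz, $|U_i|\le B\sqrt\tau\,r_i$.

Under $P$, the pairs $(s_h,a_h)$ form a Markov chain. By (2), each of its kernels contracts the oscillation of a function by a factor $1-\kappa$. If there is more than one block, then $(1-\kappa)^\tau\le e^{-1}$.

Let $\mathcal G_i$ be generated by the first $i$ blocks. For $j\ge1$, the conditional expectation $\mathbb E_P[U_{i+j}\mid\mathcal G_i]$ is a function of the last pair in block $i$. Its oscillation is at most $2B\sqrt\tau\,r_{i+j}e^{1-j}$. Given $\mathcal G_{i-1}$, the $i$-th increment of the martingale $\mathbb E_P[u\cdot Z\mid\mathcal G_i]$ therefore lies in an interval of length
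$$l_i=2B\sqrt\tau\Big(r_i+\sum_{j\ge1}e^{1-j}r_{i+j}\Big),$$
where $r_i=0$ beyond the last block. Young's convolution inequality gives
$$\sum_il_i^2\le4B^2\tau\Big(1+\frac e{e-1}\Big)^2\le32B^2\tau.$$
By Hoeffding's lemma, $\log\mathbb E_P\exp(\lambda u\cdot(Z-\mathbb E_PZ))\le4\lambda^2B^2\tau$. Apply (8), optimize over $\lambda>0$, and take the supremum over $u$. ∎

**Proof of Lemma 6.** Let $E_h=\sum_{i\le h}\zeta(s_i,a_i)$. Let $Q$ be the law of the process that follows $\pi$ and leaves $(s_h,a_h)$ with drift $\mu$ if $E_h\le1$, and with drift $\mu'$ otherwise.

Couple $Q$ and $P_{\pi,\mu}$ so that they agree up to and including the first pair with $E_h>1$. Then $F$ has the same value on both paths, so $\mathbb E_QF=p$. The paths can differ only if $F=1$, which has probability at most $p$. Hence $\|\mathbb E_QZ-\Psi^\pi_\mu\|\le2Rp$.

By the chain rule for relative entropy,
$$\operatorname{KL}(Q\|P_{\pi,\mu'})\le c\,\mathbb E_Q\sum_{h=1}^H\zeta(s_h,a_h)\mathbf 1\{E_h\le1\}\le c\,\mathbb E_QF=cp.$$
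Lemma 5 and the triangle inequality give the first claim.

For the second, use
$$e^{-v}\le1-(1-e^{-1})v\qquad(0\le v\le1).\tag{9}$$
With $X=-F$, inequality (8) gives $-p\le cp-(1-e^{-1})\mathbb E_{\pi,\mu'}F$. Rearranging completes the proof. ∎

**Proof of Lemma 7.** Let $L=d\log(1+TH/(d\sigma^2))$. By the AM–GM inequality, $\log\det(\Lambda^t/\sigma^2)\le L$ for $t\le T+1$. With $M_t=\sum_{i<t}\sum_h\xi_h^i(\phi_h^i)^\top$,
$$(\widehat W^t-W^*)(\Lambda^t)^{1/2}=(M_t-\sigma^2W^*)(\Lambda^t)^{-1/2}.$$
Theorem 1 of Abbasi-Yadkori et al. (2011) gives the following for a fixed unit vector $v$. With probability at least $1-\delta'$, for all $t$,
$$\|v^\top M_t(\Lambda^t)^{-1/2}\|^2\le\sigma^2\big(\log\det(\Lambda^t/\sigma^2)+2\log(1/\delta')\big).$$
Apply this with $\delta'=5^{-d}\delta/3$ on a $1/2$-net of the sphere with at most $5^d$ points. The operator norm is at most twice the maximum over the net, and $\|\sigma^2W^*(\Lambda^t)^{-1/2}\|\le\sigma$. So with probability at least $1-\delta/3$,
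$$\|(\widehat W^t-W^*)(\Lambda^t)^{1/2}\|^2\le\sigma^2\big(2+8L+16d\log5+16\log(3/\delta)\big)\le\sigma^2\beta.$$

Next let $X_t=\sum_hx_t(s_h^t,a_h^t)$ and $F_t=\min\{1,X_t\}$. Since $\det\Lambda^{t+1}\ge(1+X_t)\det\Lambda^t$, we have $\sum_tF_t\le L/\log2$. Given the past and $\pi^t$, the mean of $F_t$ is $p_t$. By (9), the process $\exp\big(\sum_{i\le t}((1-e^{-1})p_i-F_i)\big)$ is a supermartingale. Markov's inequality gives, with probability at least $1-\delta/3$,
$$\sum_tp_t\le\frac{L/\log2+\log(3/\delta)}{1-e^{-1}}\le3D.\qquad∎$$

## Appendix B. Proof of Theorem 9

We combine a hypercube of actions with a slowly changing binary state, in the spirit of Jaksch et al. (2010) and Zhou et al. (2021). To obtain the exact dependence on $\sigma$, a second noise coordinate decides when the action matters.

**Construction.** Let $n=d-1$ and $\mathcal A=\{\pm1\}^n$. Fix $0<\Delta\le1/(1+\sigma)$ and put $\alpha=\sqrt{\sigma^{-2}-\Delta^2}$. Note that $\tau\ge2$. Define
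$$r(s)=\operatorname{sign}(s^{(1)})\in\{\pm1\},\qquad \chi(s)=\mathbf 1\{s^{(2)}>\sigma\bar\Phi^{-1}(1/\tau)\},$$
and choose $s_1$ with $\chi(s_1)=1$. Set
$$\phi(s,a)=\begin{cases}(r(s),0)&\text{if }\chi(s)=0,\\(0,a/\sqrt n)&\text{if }\chi(s)=1.\end{cases}$$
For $\omega\in\{\pm1\}^n$, let $W_\omega$ have first row $\sigma(\alpha,\Delta\omega/\sqrt n)$ and all other rows zero. Then $\|W_\omega\|=1$. Let $\psi_h(s,a)=Br(s)$ and $f_0(\Psi)=-H^{-1/2}\sum_h\Psi_h$, which is $1$-Lipschitz.

**Values.** Write $r_h=r(s_h)$, $\chi_h=\chi(s_h)$ and $G=2\Phi-1$. For $h\ge2$, the variable $\chi_h$ is Bernoulli$(1/\tau)$ and independent of the past and of the other coordinates of $s_h$. For any policy, including a history-dependent one,
$$\mathbb Er_{h+1}=\varrho\,\mathbb Er_h+\mathbb E\big[\chi_hG(\Delta\,\omega\cdot a_h/n)\big],\qquad \varrho=(1-1/\tau)G(\alpha),$$
where the first term is absent for $h=1$. With $N_h=\sum_{j=0}^{H-h-1}\varrho^j$, it follows that
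$$\sum_{h=1}^H\mathbb Er_h=r_1+\sum_{h<H}N_h\,\mathbb E\big[\chi_hG(\Delta\,\omega\cdot a_h/n)\big].$$
Always playing $\omega$ therefore minimizes $f_0$, and the minimum $f_0^*$ does not depend on $\omega$. Since $G'\ge2\Phi'(1)$ on $[-1,1]$,
$$f_0(\Psi^\pi)-f_0^*\ge\frac{4\Phi'(1)B\Delta}{n\sqrt H}\sum_{h<H}N_h\sum_{i=1}^n\mathbb P(\chi_h=1,\ a_{h,i}\ne\omega_i).\tag{10}$$

**Persistence.** The Mills ratio bound $\Phi'(x)/\bar\Phi(x)\le1+x$ for $x\ge0$ (Birnbaum, 1942) gives
$$\log\frac{\bar\Phi(\alpha)}{\bar\Phi(1/\sigma)}\le\int_\alpha^{1/\sigma}(1+x)\,dx\le\Delta+\frac{\Delta^2}2\le\frac32.$$
Since $\kappa\le2/\tau$, we obtain $1-\varrho\le1/\tau+e^{3/2}\kappa\le10/\tau$. Bernoulli's inequality gives $\varrho^j\ge1/2$ for $0\le j\le\tau/20$. If $h\le H/2$, then $H-h\ge\tau/2$, and so $N_h\ge\tau/40$. There are at least $H/3$ such $h$.

**Testing.** Let $\omega^{(i)}$ be $\omega$ with coordinate $i$ flipped, and fix an episode $t$. Suppose that, for all $h,i,\omega$, the laws of $a_h^t$ given $\chi_h^t=1$ under $\omega$ and $\omega^{(i)}$ are within total variation $1-\nu$. Pairing $\omega$ with $\omega^{(i)}$ shows that each probability in (10) averages to at least $\nu/(2\tau)$ over $\omega$. Since $\Phi'(1)/60\ge1/250$,
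$$2^{-n}\sum_\omega\mathbb E_\omega\big[f_0(\Psi^{\pi^t})-f_0^*\big]\ge\frac{\nu B\sqrt H\,\Delta}{250}.\tag{11}$$

**Part (a).** Take $\Delta=\min\{1/(1+\sigma),\ n\sqrt{\tau/(8TH)}\}$. The transitions under $\omega$ and $\omega^{(i)}$ differ only when $\chi=1$, and then their relative entropy is $2\Delta^2/n^2$. The expected number of such steps is at most $T(1+H/\tau)\le2TH/\tau$. So the laws of the history preceding $a_h^t$ have relative entropy at most $4TH\Delta^2/(\tau n^2)\le1/2$.

Conditioning on $\chi_h^t=1$ does not change this relative entropy. The event concerns one coordinate, which is independent of the rest of that history and has the same law under every $\omega$. By Pinsker's inequality, (11) holds with $\nu=1/2$. Summing over $t$ and using $n\ge d/2$, some $\omega$ satisfies
$$\mathbb E_\omega\big[T(f_0(\bar\Psi)-f_0^*)\big]\ge BT\sqrt H\,\Delta/500\ge\mathcal L.\tag{12}$$
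Take $f=f_0$ and $g\equiv-1$.

**Part (b).** Take $f=0$ and $g=f_0-f_0^*-\mathcal L/(2T)$. These functions do not depend on $\omega$, and playing $\omega$ is strictly feasible. Inequality (12) applies to every learner, so the expected violation is at least $\mathcal L/2$ for some $\omega$.

**Part (c).** Take $f=f_0$, $g\equiv-1$ and $\Delta=1/(1+\sigma)$. The first mixed policy is chosen without data. Under each of its Markov components and for $h\ge2$, the law of $s_h^{(1)}$ is a mixture of laws $\mathcal N(v,\sigma^2)$ with $|v|\le1$. The other coordinates are independent of it, and their law does not depend on $\omega$. The state $s_1$ is fixed. By (2), inequality (11) holds for $t=1$ with $\nu=\kappa$. Later episodes contribute nonnegative regret. ∎

## Appendix C. Proof of Lemma 12

The ratios $R/\epsilon$ and $b/\epsilon$ are polynomially bounded in $H$ and $T$. Put
$$V_{\max}=H(R+b+\epsilon),\qquad \eta=\frac{\epsilon}{6HV_{\max}},\qquad K=\frac{e^{1/\sigma^2}}\eta.$$
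Let $\gamma=\mathcal N(0,\sigma^2I)$. The density of $\mathcal N(v,\sigma^2I)$ with respect to $\gamma$ is
$$w(v,y)=\exp\big((v\cdot y-\|v\|^2/2)/\sigma^2\big).$$
Set $\bar w=\min\{w,K\}$. For $\|v\|\le1$,
$$\int(w-\bar w)\,d\gamma\le\frac1K\int w^2\,d\gamma\le\eta.\tag{13}$$

**Uniform integration.** Fix a function $V$ with $|V|\le V_{\max}$. Draw independent $y_1,\dots,y_M\sim\gamma$, and let $\mathcal I_V(v)=M^{-1}\sum_i\bar w(v,y_i)V(y_i)$.

On the unit ball, $\bar w(\cdot,y)$ has Lipschitz constant at most $K(\|y\|+1)/\sigma^2$. The mean of this bound is at most $L_0=K(\sqrt d/\sigma+\sigma^{-2})$. By Markov's inequality, its sample mean is at most $2L_0/\delta'$ with probability at least $1-\delta'/2$.

Take a net of the ball with mesh $r=\eta\delta'/(3L_0)$ and at most $(1+2/r)^d$ points. Choose
$$M=\big\lceil2K^2\eta^{-2}\log\big(4(1+2/r)^d/\delta'\big)\big\rceil.$$
By Hoeffding's inequality, the sampling error on the net is at most $\eta V_{\max}$ with probability at least $1-\delta'/2$. Leaving the net and the truncation in (13) each add at most $\eta V_{\max}$. So with probability at least $1-\delta'$,
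$$\sup_{\|v\|\le1}\big|\mathcal I_V(v)-\mathbb E_{y\sim\mathcal N(v,\sigma^2I)}V(y)\big|\le3\eta V_{\max}=\frac\epsilon{2H}.\tag{14}$$

**Algorithm 3.** By telescoping, $u\cdot\tilde\Psi^\pi-bk(\pi)$ is the value of $\pi$ in the stopped model with stage costs $c_h=u_h\cdot\psi_h-b(1-q)$. Starting from $\widehat V_{H+1}=0$ and using fresh samples at each stage, define
$$\widehat V_h(s)=\min_{a\in\mathcal A}\big\{c_h(s,a)+q(s,a)\,\mathcal I_{\widehat V_{h+1}}(\hat\mu(s,a))\big\}.$$
Only the values at the sample points are stored. Let $\pi$ be the greedy policy.

If (14) holds at stages $h,\dots,H$, then $|\widehat V_h|\le(H-h+1)(R+b+\epsilon)\le V_{\max}$. Thus (14) can be applied by backward induction. Summing its errors shows that $\widehat V_1(s_1)$ is within $\epsilon/2$ of both the optimal value and the value of $\pi$. Hence $\pi$ is $\epsilon$-optimal.

Let $z$ be the sample mean of $(S_h\psi_h(s_h,a_h))_h-(b(1-S_{H+1})+3\epsilon)u$ over simulations of $\pi$ with drift $\hat\mu$. By Hoeffding's inequality in each coordinate, polynomially many simulations give error at most $\epsilon$ with probability at least $1-\delta'$.

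We always have $\|z\|\le R+b+3\epsilon$. By the argument of Lemma 3, each episode makes at most $J_{\max}=\lceil(2R+b+3\epsilon)^2/\epsilon^2\rceil$ calls. It suffices to take $\delta'=\delta/(3T(H+1)J_{\max})$.

**Step (3).** We use the switching subgradient method of Polyak (1967). Starting in $Y_j$, iterate $y\leftarrow\Pi_{Y_j}(y-\epsilon v)$, where $v\in\partial g(y)$ if $g(y)>\epsilon$ and $v\in\partial f(y)$ otherwise. Projection onto the intersection of a ball and a half-space is explicit.

Let $y^\circ$ attain the infimum in (3). If an iterate fails (3), then $v\cdot(y-y^\circ)>\epsilon$, and $\|y-y^\circ\|^2$ decreases by at least $\epsilon^2$. So one of the first $\lceil4R^2/\epsilon^2\rceil+1$ iterates satisfies (3). Among those with $g\le\epsilon$, return one with the smallest $f$.

**The policy in (5).** We approximate the construction of Derman and Strauch (1966) by rejection sampling. For $h\ge2$, let
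$$\rho_j(s)=J^{-1}\,\mathbb E_{\pi_j,\hat\mu}\big[S_h\,w(\hat\mu(s_{h-1},a_{h-1}),s)\big].$$
This is the $\gamma$-density of drawing index $j$ and surviving to state $s$ at stage $h$ under the mixture. Define $\bar\rho_j$ in the same way with $\bar w$. Let $\rho=\sum_j\rho_j$ and $\bar\rho=\sum_j\bar\rho_j$.

At stage 1, the policy $\pi^t$ acts as a uniformly drawn $\pi_j$. At stage $h\ge2$ in state $s$, it makes up to $N=\lceil K/\eta\rceil$ independent trials. Each trial draws $j$ uniformly, simulates $\pi_j$ with drift $\hat\mu$ up to stage $h-1$, and accepts with probability $S_h\bar w(\hat\mu(s_{h-1},a_{h-1}),s)/K$. The policy acts at $s$ as the first accepted $\pi_j$, or as $\pi_1$ if none is accepted. It uses fresh randomness at every stage, so it is Markov.

Let $\nu(j\mid s)$ be the law of the selected index. One trial accepts $j$ with probability $\bar\rho_j(s)/K$. Hence $\rho(s)\nu(j\mid s)$ and $\rho_j(s)$ are both at least $\bar\rho_j(s)(1-e^{-N\bar\rho(s)/K})$. These two densities on $(j,s)$ have the same total mass. By (13), their common lower bound misses at most
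$$\int\big(\rho-\bar\rho+\bar\rho\,e^{-N\bar\rho/K}\big)\,d\gamma\le\eta+K/N\le2\eta$$
of that mass. Their $L^1$ distance is therefore at most $4\eta$.

Substochastic kernels do not increase $L^1$ distance. By induction, the surviving state-action laws at stage $h$ under $\pi^t$ and under the mixture differ by at most $4h\eta$ in $L^1$. The block $\tilde\Psi_h$ integrates $\psi_h$ against these laws, and $k$ is the sum over $h$ of the integrals of $1-q$. The left side of (5) is thus at most $4H^2\eta(R+b)\le\epsilon$. ∎
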